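\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Ev}{{\bf E}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calH}{{\cal H}}
\newcommand{\err}{{\rm err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\result}[2]{\medskip\noindent{\bf #1:} {\em #2}\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\parskip=\medskipamount
\begin{document}

\begin{titlepage}

\begin{center}
{\Large\bf Statistical Limits of Bagging:\\[2mm]
Minimax Risk of Finite von Mises Expansions\\[2mm]
and the Choice of the Resample Size}\\[1cm]
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{1cm}

\begin{abstract}
Bagging with resample size $d$ turns any statistic into a functional
whose von Mises expansion stops at order $d$, and the length of the
expansion has been proposed as a measure of smoothness.  This leaves
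open what such smoothness is worth statistically, and how the resample
size should be chosen.

We answer both questions in the minimax sense, with no assumption on
the distribution.  Consider functionals bounded by 1 whose expansion
stops at order $d$, on a sample space with $K\le\infty$ points, and
let $\kappa=\min(K,d)$.  Up to absolute constants in front and in the
exponent, their worst minimax risk with $N$ observations is
\[
\min\Big\{1,\ \frac{d^2}{N}\,\exp\big(d\sqrt{\kappa/N}\,\big)\Big\}.
\]
Thus the size of the sample space stops mattering at $d$ points.  For
functionals on an infinite space that are approximable to within
$d^{-s}$ by expansions of order $d$, the minimax rate is
$N^{-1/2}+(N\log^2N)^{-s/3}$.  Efficient estimation is possible on all
sample spaces if and only if $s\ge3/2$.  A single resample size, of
order $(N\log^2N)^{1/3}$, attains the rate for every $s$, provided the
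raw statistic is corrected before it is averaged over subsamples.  The
main tool is a dimension-free inequality for influence functions of
all orders, which is itself proved by bagging.
\end{abstract}

\end{titlepage}

\section{Notations, Definitions and the Estimation Problem for Smooth Functionals}

Let $\calX$ be a sample space with measurable singletons and with $K$
points, $2\le K\le\infty$.  A functional $\theta(F)$ is a real
function of the probability measures on $\calX$, and
$\|\theta\|_\infty=\sup_F|\theta(F)|$.  By a statistic we mean a
bounded, measurable, permutation symmetric function
$h(x_1,\ldots,x_M)$.  Its bagged version is the functional
\[
h^B(F)=\Ev_F\,h(X_1,\ldots,X_M),
\]
with $X_i$ i.i.d.~$F$.  When $h$ is a functional $\theta$ evaluated at
the empirical measure $F_M$, we write $\theta^B_M$ for $h^B$.  The
bagged estimator of Breiman (1996), with resample size $M$ and sample
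size $N$, is $\theta_M^B(F_N)$.

We say that $\theta$ has {\em degree at most $d$} if $\theta=h^B$ for
a statistic $h$ of $d$ arguments.  These functionals form vector
spaces that increase with $d$.  For finite $\calX$ they are the
polynomials of degree at most $d$ in the cell probabilities.  Buja and
Stuetzle (2016) show that their von Mises expansions stop at order
$d$.  They suggest reading a short expansion as smoothness, and they
ask how the smoothing parameter should be selected.

To find out what this kind of smoothness buys, let
\[
\calV_d=\{\,\theta:\ \theta\hbox{ has degree at most }d,\ \|\theta\|_\infty\le1\,\}
\]
and
\[
R(d,N)=\sup_{\theta\in\calV_d}\ \inf_T\ \sup_F\
\Ev_F\big(T(X_1,\ldots,X_N)-\theta(F)\big)^2 .
\]
The estimator $T$ is arbitrary and may be tailored to $\theta$.  The
bound in the definition of $\calV_d$ is on the functional and not on
$h$.  Even for $K=2$ the statistic $h$ can be exponentially large in
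$d$, so the usual variance bound $(d/N)\sup h^2$ for U-statistics is
of little help.  We will determine $R(d,N)$ in terms of
\[
\kappa=\min(K,d),\qquad a=d\sqrt{\kappa/N},\qquad
N_*(d)=\frac{\kappa\,d^2}{\log^2(8\kappa)} .
\]
Note that $d^2/N=a^2/\kappa$ and that $N_*(d)/d^2$ is nondecreasing in
$d$.  The letters $c$ and $C$ denote positive absolute constants that
may change from line to line, and a subscript $s$ allows dependence on
$s$.  We write $(M)_k=M(M-1)\cdots(M-k+1)$.

The established theory of smooth functionals measures smoothness by
derivatives and pays for dimension.  For H\"older smoothness $s$ the
root-$N$ rate requires a dimension of order at most $N^{1-1/s}$ (see
Nemirovski 2000, Koltchinskii and Zhilova 2021, Koltchinskii and Li
2023).  The results of Chang and Kuchibhotla (2026) for infinitely
differentiable functionals also restrict an effective dimension.  When
smoothness is measured by the length of the expansion, we will find a
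similar restriction for $1<s<3/2$ and none at all for $s\ge3/2$.  Our
estimator is unbiased for a polynomial approximant, a device due to
Lepski, Nemirovski and Spokoiny (1999).  Jiao, Venkat, Han and
Weissman (2015) and Wu and Yang (2016) used it to gain logarithmic
factors for the entropy and other additive functionals.

The closest earlier result on the whole class $\calV_d$ comes from
quantum computing.  In our language, the ``small-range'' argument of
Zhandry (2012) gives $\|\theta_M^B-\theta\|_\infty\le Cd^3/M$, so that
$O(d^3)$ observations suffice for constant accuracy (compare Chailloux
2018).  For permutation invariant quantum query problems, Huang, Li,
Ye and Zheng (2026) recently lowered the cubic cost to a quadratic
one.  For $\calV_d$ on an infinite space the exact order will turn out
to be $d^3/\log^2d$.  From Zhandry we borrow the idea of regarding
$\theta_M^B$ as a polynomial in $1/M$.

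\section{Preliminaries 1: Influence Functions and the Bagging Path}

Fix $F$, and let $\|\cdot\|$ be the norm of $L^2(F^{\otimes k})$ for
the appropriate $k$.  The $k$'th influence function
$\psi_k(x_1,\ldots,x_k)$ of $\theta$ at $F$ is the mixed derivative of
$\theta(F+\sum s_i(\delta_{x_i}-F))$ in $s_1,\ldots,s_k$ at zero.  It
is linear in $\theta$.

A statistic of $M$ arguments has the ANOVA expansion
$h=\sum_k\sum_{i_1<\cdots<i_k}\alpha_k(x_{i_1},\ldots,x_{i_k})$, where
\[
\alpha_k(x_1,\ldots,x_k)=\int h\ d(\delta_{x_1}-F)\cdots d(\delta_{x_k}-F)\,
dF^{\otimes(M-k)} .
\]
The terms have vanishing marginals and are orthogonal (Hoeffding 1948,
Efron and Stein 1981).  According to Buja and Stuetzle (2016), the
functional $h^B$ satisfies
\begin{equation}\label{bs}
\psi_k=(M)_k\,\alpha_k,\qquad
h^B(G)=\sum_{k=0}^M\frac1{k!}\int\psi_k\ d(G-F)^{\otimes k},
\end{equation}
with $\psi_k=0$ for $k>M$.  These identities come from multiplying out
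$\int h\,d(F+(G-F))^{\otimes M}$, so they remain valid for complex
measures $G$ of total mass 1.  By orthogonality,
\begin{equation}\label{parseval}
\Ev_F\,h^2=\sum_{k=0}^M\frac{\|\psi_k\|^2}{k!\,(M)_k} .
\end{equation}

Now let $\theta=h^B$, where $h$ has $d\le N$ arguments.  Averaging $h$
over all subsamples of size $d$, which is bagging without replacement,
gives the U-statistic $U_\theta$ of Halmos (1946) and Hoeffding
(1948).  This is a statistic of $N$ arguments whose bagged version is
again $\theta$, so its ANOVA terms are $\psi_k/(N)_k$.  In particular
it depends only on $\theta$, and linearly so.  Moreover
\begin{equation}\label{hajek}
U_\theta-\theta(F)=\frac1N\sum_{i=1}^N\psi_1(X_i)+{\rm Rem}_\theta,\qquad
\Ev_F\,{\rm Rem}_\theta^2=\sum_{k=2}^d\frac{\|\psi_k\|^2}{k!\,(N)_k},
\end{equation}
and the two summands of the error are uncorrelated.

We also need to know how $\theta_M^B$ varies with $M$.  In
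$\theta(F_M)=M^{-d}\sum h(X_{i_1},\ldots,X_{i_d})$, sort the index
vectors by the partition $\pi$ of $\{1,\ldots,d\}$ that records their
ties.  If $h_\pi$ is $h$ with the arguments in each block of $\pi$ set
equal, then for all $M\ge1$
\begin{equation}\label{path}
\theta_M^B(F)=\sum_\pi\frac{(M)_{|\pi|}}{M^d}\int h_\pi\ dF^{\otimes|\pi|} .
\end{equation}
Each coefficient is a polynomial in $1/M$ of degree less than $d$.
Its constant term is 1 for the partition into singletons and 0
otherwise.  Hence {\em the bagging path is a polynomial in $1/M$ of
degree less than $d$, and its value at $0$ is $\theta$.}

\section{Preliminaries 2: Polynomials Bounded at the Reciprocals of the Integers}

We use three classical inequalities; see Borwein and Erd\'elyi (1995).
\begin{itemize}
\item (Bernstein) If a trigonometric polynomial $f$ of degree at most
$D$ is bounded by $A$ on the real line, then $|f'|\le DA$ there, and
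$|f(is)|\le Ae^{D|s|}$ for real $s$.
\item (Chebyshev) A polynomial of degree at most $D$ that is bounded
by $A$ on $[0,\tau/2]$ is bounded by $6^DA$ on $[0,\tau]$.
\item (V.~Markov) If a polynomial of degree at most $D$ is bounded by
$A$ on $[0,\tau]$, its coefficient of $t^k$ has modulus at most
$A(4D^2/\tau)^k/(2k)!$.
\end{itemize}

Along a bagging path we have bounds only at the points $t=1/M$.
Interpolation from these points appears in Zhandry (2012) and, in
sharp form, in Chen, Garza-Vargas and van Handel (2024).  The version
needed here has a short derivation.

Let $q$ be a nonzero real polynomial of degree at most $D\ge1$ with
$|q(1/M)|\le1$ for all integers $M\ge1$.  Put
\[
\tau=\frac1{16D},\qquad r(t)=q(t)\,(1-t/\tau)^{3D},\qquad A=\max_{[0,\tau]}|r| .
\]
On $[0,\tau/2]$ we have $|q|\le8^DA$, so $|q|\le48^DA$ on $[0,\tau]$.
It follows that $|r|\le(48/64)^DA<A$ on $[3\tau/4,\tau]$.  The maximum
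is therefore attained at some $t_0<3\tau/4$.

If $t_0=0$, then $A\le1$ by continuity.  Otherwise let
$t_1=1/\lceil1/t_0\rceil$.  Then $t_0/(1+t_0)\le t_1\le t_0$, whence
$\sqrt{t_0}-\sqrt{t_1}\le\tau^{3/2}/2$.  Substitute
$t=\tau\sin^2\varphi$.  As arcsine has derivative at most 2 on
$[0,\sqrt3/2]$, the angles belonging to $t_0$ and $t_1$ differ by at
most $\tau$.  In the variable $\varphi$, $r$ is a trigonometric
polynomial of degree at most $8D$, so
\[
A\le|r(t_1)|+8D\tau A\le1+A/2 .
\]
In either case $A\le2$.  Since $r$ has degree at most $4D$ and shares
its lowest order term with $q$, Markov's inequality yields the
following.

\result{Lemma}{If $q(t)=b\,t^k+O(t^{k+1})$ is a real polynomial of
degree at most $D$ and $|q(1/M)|\le1$ for all integers $M\ge1$, then
$|b|\le2\,(1024\,D^3)^k/(2k)!$.}

\section{A Warm-Up Exercise: The First Influence Function and Finite Sample Spaces}

Let $\theta\in\calV_d$.  We first bound $\theta$ at complex measures
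near $F$, by the argument behind the formulas of Lundin (1985) and
Baran (1992) for polynomial growth off the ball and the simplex.

Let $g$ be a bounded complex function with $\int g\,dF=0$, and let $z$
be a measurable square root of $1+g$.  If $z$ is real a.e., then
$(1+g)F$ is a probability measure and $|\theta((1+g)F)|\le1$.
Otherwise the relation $\int z^2dF=1$ allows us to write
$z=u\cosh s+iv\sinh s$, with $s>0$ and with $u,v$ real and orthonormal
in $L^2(F)$.  From
\[
\cosh2s=\int|1+g|\,dF\le(1+\|g\|^2)^{1/2}
\]
we get $2s\le\sinh2s\le\|g\|$.  The function
$f(\varphi)=\theta((u\cos\varphi+v\sin\varphi)^2F)$ is a trigonometric
polynomial of degree at most $2d$.  For real $\varphi$ it is the value
of $\theta$ at a probability measure, so it is bounded by 1.  Thus
\[
|\theta((1+g)F)|=|f(is)|\le e^{d\|g\|} .
\]

Write $\psi_k[g_1,\ldots,g_k]=\int\psi_k\cdot(g_1\otimes\cdots\otimes
g_k)\,dF^{\otimes k}$.  By (\ref{bs}), $\psi_k[g,\ldots,g]/k!$ is the
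coefficient of $w^k$ in $\theta((1+wg)F)$.  Cauchy's estimate on the
circle $|w|=k/(d\|g\|)$, together with $k!\le k^k$, gives
\begin{equation}\label{diag}
|\psi_k[g,\ldots,g]|\le(ed\,\|g\|)^k .
\end{equation}
For $k=1$ and $g=\psi_1$ we obtain, on every sample space and at every
$F$,
\begin{equation}\label{first}
\|\psi_1\|\le ed .
\end{equation}

Suppose next that $K<\infty$.  Let $f$ and $g$ be complex functions
with mean zero and norm 1.  Apply (\ref{diag}) of order $k+1$ to
$g+wf$ with $|w|=1$, and extract the coefficient of $w$.  This shows
$|\psi_{k+1}[f,g,\ldots,g]|\le(2ed)^{k+1}$.  Now let $\zeta$ be a
standard complex Gaussian vector in the space of functions with mean
zero, whose dimension is less than $K$.  Then $\|\zeta\|^2$ has a
Gamma distribution with $k$'th moment at most $(K+k)^k$.  By Wick's
formula and the symmetry of $\psi_{k+1}$,
\begin{equation}\label{finite}
k!\,\|\psi_{k+1}\|^2=\Ev\,\big\|\psi_{k+1}[\,\cdot\,,\zeta,\ldots,\zeta]\big\|^2
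\le(2ed)^{2k+2}\,(K+k)^k .
\end{equation}
Every order beyond the first costs a factor of the dimension.

\section{The Influence Functions on an Arbitrary Sample Space}

We now show that $K$ in (\ref{finite}) can be replaced by a multiple
of $d$.  The method is to bag the first influence function and to
follow the bagging path back to $M=\infty$.

Let $\theta=h^B\in\calV_d$, fix $F$, and let $1\le k<d$.  For
$x\in\calX$ define a functional $V_x$ by
\[
V_x(G)=d\cdot\int h\ d(\delta_x-F)\ d\bar G^{\otimes(d-1)},\qquad
\bar G=\frac{F+G}2 .
\]
As a function of $x$, this is the first influence function of $\theta$
at $\bar G$, recentered to have mean zero under $F$.  Recentering
reduces the norm in $L^2(F)$, and $F\le2\bar G$.  So (\ref{first}),
applied at $\bar G$, gives
\begin{equation}\label{V}
\int V_x(G)^2\,dF(x)\le2e^2d^2\qquad\hbox{for all }G .
\end{equation}
As a function of $G$, $V_x$ has degree at most $d-1$.  Differentiation
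and (\ref{bs}) show that its $k$'th influence function at $F$ is
$2^{-k}\psi_{k+1}(x,x_1,\ldots,x_k)$.

Now bag $V_x$ with resample size $M$.  By (\ref{path}), the $k$'th
influence function of $(V_x)^B_M$ at $F$ is
$\phi_{1/M}(x,x_1,\ldots,x_k)$, where $\phi_t$ is a polynomial in $t$
of degree less than $d$.  Its coefficients are bounded measurable
functions of $k+1$ arguments, and
\[
\phi_0=2^{-k}\,\psi_{k+1} .
\]
Apply (\ref{parseval}) to the statistic $V_x(F_M)$, keep only the
$k$'th term, and integrate over $x$.  In view of (\ref{V}),
\[
\|\phi_{1/M}\|^2\le k!\,M^k\ \Ev_F\int V_x(F_M)^2\,dF(x)\le2e^2d^2\,k!\,M^k .
\]
This includes the case $M<k$, where $\phi_{1/M}=0$.  The polynomial
\[
q(t)=\frac{t^k\,\|\phi_t\|^2}{2e^2d^2\,k!}
\]
therefore satisfies the hypotheses of the Lemma with $D=3d$.  Using
$(2k)!\ge k!^2$, we conclude that
\[
\|\psi_{k+1}\|^2\le4^k\cdot2e^2d^2\,k!\cdot\frac{2\,(1024\cdot27\,d^3)^k}{(2k)!}
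\le(Cd^2)^{k+1}\,\frac{d^k}{k!} .
\]
Together with (\ref{first}) and (\ref{finite}), and with
$\psi_{k+1}=0$ for $k\ge d$, this proves our first result.

\result{Theorem 1}{On every sample space and at every distribution,
the influence functions of a functional $\theta\in\calV_d$ satisfy
\[
\|\psi_{k+1}\|^2\ \le\ (Cd^2)^{k+1}\,\frac{(\kappa+k)^k}{k!}\,,\qquad k=0,1,2,\ldots
\]}

We insert this in (\ref{hajek}).  Let $N\ge2d^2$, so that
$(N)_{k+1}\ge(N/2)^{k+1}$ for $k<d$.  Since
$(\kappa+k)^k\le2^k(\kappa^k+e^kk!)$ and $d^2/N\le\min(1,a^2)$,
\begin{equation}\label{rem}
\Ev_F\,{\rm Rem}_\theta^2\le
\frac{Cd^2}N\sum_{k\ge1}\Big[\frac{(Ca^2)^k}{k!^2}+\frac{(Cd^2/N)^k}{k!}\Big]
\le C\,\frac{d^2}N\,a^2e^{Ca} .
\end{equation}
Adding the variance of the linear term, we find
\begin{equation}\label{upper}
\Ev_F\big(U_\theta-\theta(F)\big)^2\le C\,\frac{d^2}N\,e^{Ca} .
\end{equation}

\section{The Minimax Risk of a Finite von Mises Expansion}

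The aim of this section is to show that no estimator, biased or not,
can avoid the exponential factor in (\ref{upper}):
\begin{equation}\label{lower}
R(d,N)\ge c\,\min\Big\{1,\ \frac{d^2}N\,e^{ca}\Big\} .
\end{equation}

We begin with two distributions on two points.  Let $p=\sin^2\varphi$
be the mass of the first point.  The functional $\cos(2d\varphi)$ is a
Chebyshev polynomial in $1-2p$, so it belongs to $\calV_d$.  Compare
$\varphi=\pi/(4d)$ with $\varphi=\pi/(4d)+\eta$, where
$\eta=\frac12\min(1/d,1/\sqrt N)$.  The values of the functional
differ by $\sin(2d\eta)\ge d\eta$.  The two sample distributions have
Hellinger affinity $\cos^N\eta\ge7/8$, hence total variation distance
less than $1/2$.  Le Cam's two-point bound gives
$R(d,N)\ge c\min(1,d^2/N)$.

For any fixed constant $C_0\ge1$ this proves (\ref{lower}) when
$a\le C_0$.  It also does so when $\kappa\le C_0<a$, since then
$d^2/N=a^2/\kappa\ge1$.  From now on we assume that $a$ and $\kappa$
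both exceed a sufficiently large absolute constant $C_0$.

Let $j$ be the largest odd integer not exceeding
$\min(10^{-5}a,\,3\log\kappa)$, and put
\[
m=\lfloor\kappa/6\rfloor,\qquad L=3m,\qquad n=\lfloor d/j\rfloor .
\]
By the choice of $C_0$ we can make $j$, $m$ and $n$ as large as we
like.  From $m\ge\kappa/12$ and $n\ge d/(2j)$ we obtain
\begin{equation}\label{param}
L+jn/2\le d,\qquad N\le10^{-8}\,mn^2,\qquad n\ge\kappa/(6\log\kappa) .
\end{equation}
The plan is to hide a sign in a random polynomial of degree $j$ of the
square roots of $L$ cell probabilities.

\step{Step 1: Square roots cost only $L$ degrees.}
This step is valid for any finite $L\le K$.  Partition $\calX$ into
$L$ nonempty measurable cells.  A vector $p$ of cell probabilities
will also stand for the corresponding distribution on one chosen point
per cell.  The vectors $y=\sqrt p$ and $y_0=L^{-1/2}(1,\ldots,1)$ lie
on the unit sphere of $\mathbb R^L$.  Given a polynomial $P$ with
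$|P|\le1$ on that sphere, define
\[
\theta_P(p)=\sum_{\epsilon\in\{\pm1\}^L}w(\epsilon y)\,P(\epsilon y),\qquad
w(y)=\prod_{l=1}^L\Big(\frac{1+\sqrt L\,y_l}2\Big)^2,
\]
where $\epsilon y$ is the coordinatewise product.  The sum is even in
every $y_l$, so it is a polynomial in $p$ of degree at most
$L+\frac12\deg P$.  The weights are nonnegative, and the inequality of
the arithmetic and geometric means gives
\[
\sum_\epsilon w(\epsilon y)=\prod_l\frac{1+Lp_l}2\le1 .
\]
Hence $\|\theta_P\|_\infty\le1$ and $|\theta_P(p)-P(y)|\le2(1-w(y))$.

Write $\sqrt L\,y_l=1+\delta_l$, so that $\delta_l\ge-1$ and
$\sum\delta_l=-\frac12\sum\delta_l^2$.  As $\log(1+u)\ge u-u^2$ for
$u\ge-1/2$, we have $\log w(y)\ge-\sum\delta_l^2=-L|y-y_0|^2$.
Therefore
\begin{equation}\label{lift}
|\theta_P(p)-P(\sqrt p\,)|\le2L\,|\sqrt p-y_0|^2 .
\end{equation}

\step{Step 2: A family of distributions.}
Label the cells $(i,b)$, with a block $i\in\{1,\ldots,m\}$ and a
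position $b\in\{0,1,2\}$.  Let $\calH$ be the $2m$-dimensional space
of vectors that sum to zero in every block.  It is orthogonal to
$y_0$.  For $\omega\in[0,2\pi)^m$ define a unit vector
$v(\omega)\in\calH$ by
\[
v(\omega)_{i,b}=\sqrt{2/L}\,\cos(\omega_i-2\pi b/3),\qquad\hbox{so that}\quad
\ip{v(\omega)}{v(\omega')}=\frac1m\sum_i\cos(\omega_i-\omega_i') .
\]
With $\gamma=\pi/(2n)$ let
\[
y(\omega)=y_0\cos\gamma+v(\omega)\sin\gamma .
\]
This unit vector has positive coordinates, and their squares form a
distribution $p(\omega)$ that gives mass $1/m$ to every block.

Let $Q_n$ be the polynomial of degree $n-1$ with
$Q_n(\cos\varphi)=\sin n\varphi/\sin\varphi$, let $\Pi$ be the
orthogonal projection on $\calH$, and put
\[
\Phi(y)=Q_n(\ip y{y_0})\ \Pi y .
\]
If a unit vector $y$ has angle $\varphi$ with $y_0$, then
$|\Pi y|\le\sin\varphi$ and so $|\Phi(y)|\le1$.  Thus $\Phi$ is a
polynomial map of degree $n$ from the sphere into the unit ball of
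$\calH$.  By the choice of $\gamma$, $\Phi(y(\omega))=v(\omega)$.

\step{Step 3: A random functional.}
Let $\omega$ be uniform, let $\sigma=\pm1$ be a fair sign, and let $W$
be a standard Gaussian element of $\calH^{\otimes j}$, all
independent.  Put
\[
Y=W+\sigma\beta\,v(\omega)^{\otimes j},\qquad
\beta^2=\min\Big\{2^j,\ \frac{m\log j}8\Big\},\qquad B=8\sqrt{m\log j},
\]
and write $H_Y(v)=\ip Y{v^{\otimes j}}$.  If $|H_Y|\le B$ on the unit
ball of $\calH$, let $\theta^Y$ be the functional $\theta_P$ of Step 1
with $P=(H_Y\circ\Phi)/B$.  Otherwise let $\theta^Y=0$.  In both cases
$\theta^Y\in\calV_d$, by (\ref{param}).

The second case is rare.  The unit sphere of $\calH$ has a
$1/(4j)$-net of at most $(9j)^{2m}$ points.  By Bernstein's inequality
on great circles, the supremum of $|H_W|$ over the ball is at most
twice its maximum over the net.  At each point of the net $H_W$ is
standard normal, so
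\[
\Pr\big(\sup|H_W|>7\sqrt{m\log j}\,\big)\le2\,(9j)^{2m}j^{-6m}\le0.05 .
\]
Outside this event, $\sup|H_Y|\le7\sqrt{m\log j}+\beta\le B$.

At the true parameter, $H_Y(v(\omega))=\sigma\beta+Z$ with $Z$
standard normal.  Since $\beta$ is large, $|Z|\le\beta/4$ with
probability at least $0.95$.  The error (\ref{lift}) at $p(\omega)$ is
at most $2L\gamma^2$, which is at most $C\log^2\kappa/\kappa$ by
(\ref{param}).  For large $\kappa$ this is less than $\beta/(4B)$,
because $B\le C\sqrt{\kappa\log\log\kappa}$.  Altogether,
\begin{equation}\label{signal}
\Pr\big(\sigma\,\theta^Y(p(\omega))\ge\Delta\big)\ge0.9,\qquad
\Delta=\frac\beta{2B} .
\end{equation}

\step{Step 4: The sample reveals few angles.}
Given $(\omega,\sigma,W)$, draw $N$ observations from $p(\omega)$.
Their blocks are uniform and independent of $(\omega,\sigma,W)$.
Condition on the blocks, and suppose block $i$ receives $N_i$
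observations.  Their positions have a joint probability function
$f_{\omega_i}$ on $\{0,1,2\}^{N_i}$, and different blocks are
independent.

The square root of the distribution of one position moves with speed
$\sin\gamma$ as the angle varies.  The Fisher information of $f_t$ is
thus $4N_i\sin^2\gamma$, and the Cauchy--Schwarz inequality gives
$\sum_z|\partial_tf_t(z)|\le2\gamma\sqrt{N_i}$.  Let
$f_*=\min_tf_t$.  From
$f_*\ge f_0-\int_0^{2\pi}|\partial_tf_t|\,dt$ we see that $f_*$ has
total mass $1-\lambda_i$ with $\lambda_i\le4\pi\gamma\sqrt{N_i}$.

We may therefore generate the sample by Doeblin's splitting.  Put $i$
in a set $S$ with probability $\lambda_i$, independently for different
blocks.  Draw the positions in block $i$ from
$(f_{\omega_i}-f_*)/\lambda_i$ if $i\in S$, and from
$f_*/(1-\lambda_i)$ otherwise.  The sample is then a function of
$\omega_S=(\omega_i)_{i\in S}$ and of auxiliary variables $\Xi$, which
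include $S$ and are independent of $(\omega,\sigma,W)$.  By
(\ref{param}) and Markov's inequality,
\begin{equation}\label{few}
\Pr(|S|>m/8)\le\frac8m\cdot4\pi\gamma\sqrt{mN}\le16\pi^2\cdot10^{-4}<0.02 .
\end{equation}

\step{Step 5: A few angles do not reveal the sign.}
This is a second moment calculation of the kind used for spiked
tensors by Montanari, Reichman and Zeitouni (2015) and by Perry, Wein
and Bandeira (2020).  Condition on $(\Xi,\omega_S)$ with $|S|\le m/8$.
Let $\mu_\pm$ be the conditional law of $Y$ given $\sigma=\pm1$, and
let $\mu$ be the law of $W$.  As $\mu_\pm$ are mixtures of shifts of
$\mu$,
\[
\int\Big(\frac{d\mu_\pm}{d\mu}\Big)^2d\mu=\Ev\,\exp(\beta^2\rho^j),\qquad
\rho=\frac1m\Big(|S|+\sum_{i\notin S}\cos\xi_i\Big),
\]
where the $\xi_i$ are independent and uniform on $[-\pi,\pi]$.  We
split the expectation into three parts.

Where $\rho\le1/4$, the integrand is at most $\exp(2^{-j})$, since $j$
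is odd.

The event $1/4<\rho\le1-j^{-1/2}$ has probability at most $e^{-m/128}$
by Hoeffding's inequality.  On it the integrand is at most
$\exp(m\,e^{-\sqrt j}\log j)\le e^{m/256}$.

On the event $\rho>1-j^{-1/2}$ we have
$\sqrt j\sum_{i\notin S}(1-\cos\xi_i)<m$.  From
$1-\cos\xi\ge2\xi^2/\pi^2$ we get
$\Ev\exp(-\sqrt j\,(1-\cos\xi))\le j^{-1/4}$, so the event has
probability at most $e^mj^{-7m/32}$.  The integrand is at most
$e^{\beta^2}\le j^{m/8}$.  For large $j$ the product is at most
$e^{-m}$.

The $\chi^2$-divergences of $\mu_+$ and $\mu_-$ from $\mu$ are
therefore at most $\exp(2^{-j})-1+2e^{-m/256}$.  For large $j$ and
$m$, the total variation distance between $\mu_+$ and $\mu_-$ is then
below $0.1$.  With (\ref{few}) it follows that every function $T$ of
$Y$ and the sample satisfies
\begin{equation}\label{blind}
\Pr(\sigma T>0)\le0.5+0.05+0.02<0.6 .
\end{equation}

\step{Step 6: The risk.}
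Let $T$ be the conditional expectation of $\theta^Y(p(\omega))$ given
$Y$ and the sample.  Given $Y$, this is a Bayes estimator of a fixed
member of $\calV_d$, so its Bayes risk is at most $R(d,N)$.  By
(\ref{signal}) and (\ref{blind}), its error is at least $\Delta$ with
probability at least $0.3$.  Hence
\[
R(d,N)\ge0.3\,\Delta^2\ge c\,\min\{1,\ 2^{j/2}/\kappa\} .
\]
If $j\ge3\log\kappa-2$, the minimum is at least $1/2$.  Otherwise
$j\ge10^{-5}a-2$, and then
$2^{j/2}/\kappa\ge c\,a^2e^{ca}/\kappa=c\,(d^2/N)\,e^{ca}$.  This
completes the proof of (\ref{lower}).

The estimator 0 has risk at most 1, which covers the range $N<2d^2$
left out of (\ref{upper}).  We have arrived at the main result.

\result{Theorem 2}{There are absolute constants $c,C>0$ such that for
all $d\ge1$, $N\ge1$ and $2\le K\le\infty$, with $\kappa=\min(K,d)$,
\[
c\,\min\Big\{1,\ \frac{d^2}N\,e^{\,c\,d\sqrt{\kappa/N}}\Big\}
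\ \le\ R(d,N)\ \le\
C\,\min\Big\{1,\ \frac{d^2}N\,e^{\,C\,d\sqrt{\kappa/N}}\Big\} .
\]
The upper bound is attained by the U-statistic, or by the estimator
$0$ when $N<2d^2$ or the minimum equals $1$.}

The risk has its parametric order $d^2/N$ for $N\ge\kappa d^2$.  Below
this sample size it rises steeply, and it reaches a constant when $a$
is of order $\log(8\kappa)$.  To record this, fix $C_1$ so large that
$N\ge C_1N_*(d)$ implies both $N\ge2d^2$ and
$e^{Ca}\le(8\kappa)^{1/4}$, for the constants in (\ref{rem}) and
(\ref{upper}).  Then
\begin{equation}\label{jump}
\begin{array}{ll}
R(d,N)\ge c&\hbox{if }N\le c\,N_*(d),\\[2mm]
\Ev_F(U_\theta-\theta(F))^2\le C\,\kappa^{-1/2}\,N_*(d)/N\quad&
\hbox{if }N\ge C_1N_*(d),\ \theta\in\calV_d .
\end{array}
\end{equation}
On an infinite sample space, multiplying a sample size of order
$d^3/\log^2d$ by a constant takes the risk from order 1 down to
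$O(d^{-1/2})$.

\section{The Choice of the Resample Size}

As a first application we obtain a converse to the theorem of Buja and
Stuetzle.  Bagging a statistic with values in $[-1,1]$ at resample
size $M$ produces a member of $\calV_M$.  Conversely, let
$M(d,\varepsilon)$ be the least $M$ such that every
$\theta\in\calV_d$ is uniformly within $\varepsilon$ of a functional
produced in this way.

For an upper bound, take the U-statistic of $\theta$ with $M$
arguments and truncate it to $[-1,1]$.  Truncation does not increase
the mean squared error, so the squared bias obeys the second line of
(\ref{jump}) with $N=M$.  For a lower bound, suppose that $h$ has $M$
arguments, $|h|\le1$ and $\|h^B-\theta\|_\infty\le\varepsilon$.  The
average of $h$ over $\ell$ disjoint samples has risk at most
$\varepsilon^2+1/\ell$.  If this can be done for all
$\theta\in\calV_d$ with small $\varepsilon$, the first line of
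(\ref{jump}) forces $\ell M>cN_*(d)$ for a large constant $\ell$.  In
other words:

\result{Theorem 3}{Every bounded functional with a short von Mises
expansion is nearly a bagged statistic with the same bound.  For
$0<\varepsilon\le c$ the necessary resample size satisfies
\[
c\,N_*(d)\ \le\ M(d,\varepsilon)\ \le\ C\,N_*(d)\,\big(1+\varepsilon^{-2}\kappa^{-1/2}\big).
\]}

We turn to functionals whose expansion does not stop, and may not
exist.  Let $\err_d(\theta)$ be the distance in $\|\cdot\|_\infty$
from $\theta$ to the functionals of degree at most $d$.  For $s>0$
define the smoothness class
\[
\calS_s=\{\,\theta:\ \|\theta\|_\infty\le1,\ \ \err_d(\theta)\le d^{-s}\hbox{ for all }d\ge1\,\}.
\]
For example, let $A(x)$ be symmetric matrices of any size with norm at
most 1, let $u$ be a unit vector, and let $f$ have H\"older smoothness
$s$ on $[-1,1]$.  By Jackson's theorem, $u^\top f(\int A\,dF)\,u$ lies
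in a multiple of $\calS_s$ that depends only on $f$ and $s$.

For $N\ge C$ let $M_*$ be the largest integer with
$C_1N_*(M_*)\le N$.  As $N_*(d)$ is the smaller of $d^3/\log^2(8d)$
and $Kd^2/\log^2(8K)$,
\begin{equation}\label{Mstar}
M_*\asymp\max\big\{(N\log^2N)^{1/3},\ \sqrt{N/K}\,\log K\big\},
\end{equation}
where the terms involving $K$ are omitted if $K=\infty$.  Choose a
statistic $h$ of $M_*$ arguments with
$\|h^B-\theta\|_\infty\le\err_{M_*}(\theta)+M_*^{-2}$.  It replaces
the raw statistic $\theta(F_{M_*})$ and compensates in advance for the
smoothing.  Our estimator $\hat\theta$ is the average of $h$ over all
subsamples of size $M_*$.  Its definition does not involve $s$.

Let $\theta\in\calS_s$.  In bounding the error of $\hat\theta$ we may
assume $s\le3/2$, because the classes decrease with $s$ and
$M_*^{-3/2}\le C/(\sqrt N\log N)$.  Put $d_0=M_*$ and
$d_{i+1}=\lfloor d_i/2\rfloor$, ending with $d_I=0$.  Let $\eta_0=h^B$
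and $\eta_I=0$.  For the other $i$ choose $\eta_i$ of degree at most
$d_i$ within $2d_i^{-s}$ of $\theta$.  The difference
$\eta_i-\eta_{i+1}$ has degree at most $d_i$ and norm at most
$Cd_i^{-s}$, and $\hat\theta$ is the sum of the U-statistics of these
differences.  We bound the bias, the remainders and the linear terms
of (\ref{hajek}) in turn.

The bias $\eta_0(F)-\theta(F)$ has modulus at most $2M_*^{-s}$.

Let $r(d)^2$ be the right side of (\ref{rem}), which equals
$Ca^4e^{Ca}/\kappa$.  The choice of $C_1$ gives $r(M_*)\le C$, and
$r(d)/d^2$ is nondecreasing in $d$.  The sum of the remainders
therefore has $L^2$ norm at most
\[
C\sum_{i<I}d_i^{-s}\,(d_i/M_*)^2\le CM_*^{-s} .
\]

By (\ref{first}), the sum of the linear terms has $L^2$ norm at most
$CN^{-1/2}\sum_{i<I}d_i^{1-s}$.  For $s>1$ this is at most
$C_sN^{-1/2}$.  For $s<1$ it is at most $C_sM_*^{-s}$, since
$M_*\le\sqrt N$.  For $s=1$ and $K=\infty$ it is at most
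$CN^{-1/2}\log N\le CM_*^{-1}$.

When $s>1$, the same telescoping shows that the first influence
functions of approximants of degree $d$ and error $2d^{-s}$ converge
in $L^2(F)$, at the rate $C_sd^{1-s}$ and uniformly in $F$.  Call the
limit $\psi_1$.  Along a path $(1+tg)F$, with $g$ bounded and of mean
zero, the derivatives of the approximants then converge uniformly for
small $t$.  So $\theta$ has derivative $\int\psi_1g\,dF$ at $t=0$,
which means that $\psi_1$ is its efficient influence function.
Replacing the linear term of $\hat\theta$ by
$\frac1N\sum\psi_1(X_i)$ changes it by at most
$C_sN^{-1/2}M_*^{1-s}$ in $L^2$.

Lower bounds, for any $s>0$, follow from the inclusion
$d^{-s}\calV_d\subset\calS_s$.  The worst minimax risk in $\calS_s$ is
thus at least $d^{-2s}R(d,N)$ for every $d$.  The choice $d=1$ gives
$c/N$.  For $d=\ell(M_*+1)$ we have
$N_*(d)\ge\ell^2N_*(M_*+1)>\ell^2N/C_1$.  If $\ell$ is a large
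constant, the first line of (\ref{jump}) applies and gives
$c_sM_*^{-2s}$.  We collect these facts:

\result{Theorem 4}{Let $N\ge C$ and $s>0$, with $s\ne1$ if $K$ is
finite.  With $M_*$ as in {\rm(\ref{Mstar})}, and up to constants that
depend only on $s$,
\[
\sup_{\theta\in\calS_s}\ \inf_T\ \sup_F\ \big[\Ev_F(T-\theta(F))^2\big]^{1/2}
\ \asymp\ N^{-1/2}+M_*^{-s} .
\]
The estimator $\hat\theta$ attains this rate for all such $s$ at once.
If $s\ge3/2$, it is efficient uniformly over $\theta\in\calS_s$, all
sample spaces and all $F$:
\[
N\ \Ev_F\Big(\hat\theta-\theta(F)-\frac1N\sum_{i=1}^N\psi_1(X_i)\Big)^2\le\frac C{\log^2N}.
\]
If $s<3/2$ and $K=\infty$, the minimax rate is $(N\log^2N)^{-s/3}$,
which is slower than $N^{-1/2}$.}

For $1<s<3/2$ the root-$N$ rate holds exactly when
$K/\log^2K=O(N^{1-1/s})$.  The exponent is the one known for H\"older
classes, but the restriction disappears when it reaches $1/3$.

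A resample size $M$ of smaller order than $M_*$ will not do when
$M_*^{-s}$ is the leading term.  An average over subsamples of size
$M$ has an expectation of degree at most $M$.  The Chebyshev
polynomial of degree $M+1$ in $1-2p$, multiplied by $(M+1)^{-s}$, lies
in $\calS_s$, and by the alternation theorem it is at distance
$(M+1)^{-s}$ from all such expectations.

Finally, the correction of the raw statistic cannot be replaced by
tuning $M$ in ordinary bagging.  Let $K=\infty$, let $d$ be even, and
apply Step 1 with $L=n=d/2$ and $P(y)=Q_n(\ip y{y_0})^2/n^2$.  Then
$\theta_P\in\calV_d$, and $\theta_P(F)=1$ for the uniform distribution
$F$ on the cells.  Let $D$ be the total variation distance from
$p=y^2$ to $F$.  We have $D^2\le1-\ip y{y_0}^2$ and
$|\ip{\epsilon y}{y_0}|\le\ip y{y_0}$, so
\[
\theta_P(p)\le(nD)^{-2} .
\]

Now let $p$ be the empirical distribution of a bootstrap sample of
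size $M$ from $F_N$, and take expectations over both stages of
sampling.  Put $\nu=\min(M,N)$ and $\lambda=\min(1,\sqrt{L/\nu})$.
Summing the variances of the cells gives $\Ev D^2\le\lambda^2$.  In
the other direction,
\[
\Ev D\ \ge\ \frac L2\ \Ev\,\big|{\rm Bin}(\nu,1/L)/\nu-1/L\big|\ \ge\ c\lambda .
\]
The first inequality is Jensen's.  For $\nu=N$ it is applied given
$F_N$, and for $\nu=M$ it is applied to the convex function
$t\mapsto\Ev|{\rm Bin}(M,t)/M-1/L|$.  The second follows from
$\Ev|Z|\ge(\Ev Z^2)^{3/2}(\Ev Z^4)^{-1/2}$ for a centered binomial
$Z$.  By the Paley--Zygmund inequality, $\Pr(D\ge c\lambda)\ge c$.  If
$d$ is a large constant multiple of $N^{1/3}$, then
$\theta_P(p)\le1/2$ on this event.  Hence $\Ev\,\theta_P(p)\le1-c$,
whatever $M$ is.  Scaling $\theta_P$ by $d^{-s}$ gives the last
result.

\result{Theorem 5}{Let $K=\infty$.  For all $s>0$ and $N\ge1$ there
are $\theta\in\calS_s$ and $F$ such that
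\[
\big|\Ev_F\,\theta_M^B(F_N)-\theta(F)\big|\ \ge\ c_s\,N^{-s/3}
\qquad\hbox{for every resample size }M .
\]}

Ordinary bagging thus misses the minimax rate by at least a factor
$(\log N)^{2s/3}$ when $s<3/2$, and it is not uniformly efficient at
$s=3/2$.

Two matters are left open.  We have not identified the best constant
in the exponent of Theorem 2.  And our results concern the number of
observations only: finding the corrected statistic $h$ is a problem of
best approximation, which may be computationally hard.

\end{document}
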